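# The Complete Secure Rate Region of Affine Encoders for Two Encrypted Sources When the Key Sum Leaks through a Very Noisy Side Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two binary sources with full joint support are encrypted with one-time pads, and the ciphertexts are compressed by affine encoders. An adversary who knows the encoders observes the keys through a binary symmetric channel with crossover probability $p$, and stores an arbitrary function of the observation at rate $R_{\mathcal A}$. When the channel input is the sum of two independent keys and $0.482\le p<1/2$, we determine the whole secure rate region of affine encoders, up to its boundary. The largest tolerable $R_{\mathcal A}$ is a Wyner–Ziv rate, strictly below the Ahlswede–Körner value claimed previously. The converse holds for every $p$. The direct part rests on a sharp form of Mrs. Gerber's lemma for the syndromes of a random linear code. For two correlated keys, one of which is observed, we also find the exact threshold under explicit conditions on the noise and the source entropies. There the Ahlswede–Körner sum-rate bound is attained.

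## I. Introduction

Santoso and Oohama [1] proposed protecting two running cryptosystems against side-channel attacks by compressing the ciphertexts with affine encoders. Their adversary observes the keys through a noisy channel and retains a description of limited rate. The basic question is how large a rate fixed, publicly known affine encoders can withstand.

Random coding does not answer this question directly. The adversary chooses its function after seeing the encoders. There are doubly exponentially many such functions, whereas an affine encoder contains only $O(n^2)$ random bits.

We answer the question for the two binary models of [1], under the following restrictions. In the first model the sum of two independent keys is observed. For crossover probability at least $0.482$ we obtain the entire region, including compression rates arbitrarily close to one bit per symbol. In the second model the keys are correlated and one of them is observed. There we need a further explicit condition on the second source. Our converse bounds hold at all noise levels. We do not determine the full region for less noisy channels.

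## II. Problem Formulation

### A. Preliminaries

Logarithms are natural, $h$ is the binary entropy function, and $p*\theta=p(1-\theta)+(1-p)\theta$. We fix $p\in(0,1/2)$ and set $\rho=1-2p$. "With high probability" (whp) means with probability tending to one as $n\to\infty$.

*Functions on the cube:* For $\mathcal S\subseteq\mathbb F_2^n$, set $\mathrm{vol}(\mathcal S)=2^{-n}|\mathcal S|$. Densities, norms and inner products refer to the uniform distribution. We write $g^{=k}$ for the degree $k$ part of the Fourier expansion of $g$. The vector $N_\sigma$ has independent Bernoulli$((1-\sigma)/2)$ entries, and $N=N_\rho$. Adding $N_\sigma$ maps a density $g$ to $T_\sigma g=\sum_k\sigma^kg^{=k}$.

*Entropy deficiencies:* For a random vector $V$ in $\mathbb F_2^n$, set
$$
\mathsf D(V)=n\log2-H(V),\qquad \mathsf D_1(V)=\sum_{i=1}^n[\log 2-H(V_i)],\qquad \mathsf{TC}(V)=\mathsf D(V)-\mathsf D_1(V).
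$$
The total correlation $\mathsf{TC}(V)$ is the divergence of the law of $V$ from the product of its marginals. Conditional versions are defined with conditional entropies.

### B. Basic System Description

The source $(X_1,X_2)$ is binary and memoryless. We assume $H(X_i)<\log2$ for $i=1,2$, and
$$
\alpha:=4\min_{x_1,x_2}p_{X_1X_2}(x_1,x_2)>0 .
$$
The keys $K_1,K_2$ and the observation $Z$ are vectors in $\mathbb F_2^n$, independent of the source.

- **Model A** [1, Example 2]. The keys are independent and uniform, and $Z=K_1\oplus K_2\oplus N$.
- **Model B** [1, Example 1]. The key $K_1$ is uniform, $K_2=K_1\oplus E$, and $Z=K_1\oplus N$. Here $E$ has independent Bernoulli$(q)$ entries, with $0<q<1/2$.

Node $i$ publishes $\widetilde C_i=(X_i^n\oplus K_i)A_i\oplus b_i$, where $A_i$ is an $n\times m_i$ matrix. Without loss of generality, $A_i$ has rank $m_i$ and $b_i=0$. Sink $i$ estimates $X_i^n$ from $(\widetilde C_i,K_i)$.

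The adversary stores $M=\varphi_{\mathcal A}(Z)$. The function $\varphi_{\mathcal A}$ takes at most $e^{nR_{\mathcal A}}$ values and may depend on $A_1,A_2$. The leakage is
$$
\Delta=I(X_1^nX_2^n;\widetilde C_1\widetilde C_2M).
$$

**Definition 1.** A rate $R_{\mathcal A}$ is *tolerable* if, for some sequence of affine encoders and some decoders, both error probabilities and $\max_{\varphi_{\mathcal A}}\Delta$ tend to zero. The supremum of the tolerable rates is denoted by $\Gamma$.

Our codes have rates $R_i$ arbitrarily close to $H(X_i)$, the least rates that reliability permits. Whenever we determine $\Gamma$, the closure of the reliable and secure rate region of affine encoders is therefore
$$
\{(R_{\mathcal A},R_1,R_2):0\le R_{\mathcal A}\le\Gamma,\ R_i\ge H(X_i),\ i=1,2\}.
$$

## III. Proposed Idea: Syndromes as Invariant Densities

Set $\widetilde K=(K_1A_1,K_2A_2)$ and $\Xi=(m_1+m_2)\log2-H(\widetilde K|M)$.

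**Lemma 1.** $\alpha\,\Xi\le\Delta\le\Xi$.

*Proof.* We have $\Delta=H(\widetilde C_1\widetilde C_2|M)-H(\widetilde K|M)$. This gives the upper bound, as in [1, Lemma 4].

Let $V\in(\mathbb F_2^2)^n$ be a uniformly chosen preimage of $\widetilde K$. Given $M$, the deficiency of $V$ is $\Xi$, and that of $V\oplus(X_1^n,X_2^n)$ is $\Xi-\Delta$. The source law is a mixture giving weight $\alpha$ to the uniform law. Adding the source thus erases each symbol of $V$ independently with probability $\alpha$. Convexity and Shearer's inequality give $\Xi-\Delta\le(1-\alpha)\Xi$. ∎

Let $\mathcal C_i$ be the column space of $A_i$.

**Lemma 2.** In Model A, let $K=K_1\oplus K_2$, and let the columns of $A$ be a basis of $\mathcal C_1\cap\mathcal C_2$. Then $\Xi=I(KA;M)$.

*Proof.* The vector $\widetilde K$ is uniform and determines $KA$. Given $\widetilde K$, the vector $K$ is uniform on the coset of $\mathcal C_1^\perp+\mathcal C_2^\perp=(\mathcal C_1\cap\mathcal C_2)^\perp$ specified by $KA$. Hence $M\leftrightarrow KA\leftrightarrow\widetilde K$ is a Markov chain. ∎

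We are led to a single matrix $A$ with column space $\mathcal C$. Here $K=Z\oplus N$, where $Z$ is uniform and independent of $N$. Call a set or function *invariant* if translations by $\mathcal C^\perp$ preserve it. An invariant function has its Fourier support in $\mathcal C$.

Given $M=a$, the density of $ZA$, composed with the map $z\mapsto zA$, is an invariant density $g\le1/\Pr[M=a]$. The density of $KA$ corresponds in the same way to $T_\rho g$. We must therefore find how large $\|g\|_\infty$ can be while $T_\rho g$ is still forced to be close to $1$.

## IV. Main Results

For $h(p)<R<\log 2$, let $\theta\in(0,1/2)$ solve $h(p*\theta)=R$, and define
$$
G(R)=h(p*\theta)-h(\theta),\qquad G_0(R)=\log2-h(\theta).
$$
For $R<h(p)$, set $G(R)=G_0(R)=\infty$. The function $G_0$ describes the boundary of the one-helper region of Ahlswede and Körner [5]. The function $G$ is the binary Wyner–Ziv expression [7].

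Our first result concerns syndromes alone.

**Theorem 1.** Let $0.482\le p<1/2$, $0<\theta<1/2$ and $\gamma>0$. Let $m\log2=nh(p*\theta)+O(1)$, and let the columns of $A$ be a basis of a uniformly random $m$-dimensional subspace of $\mathbb F_2^n$. There is $F>0$ such that whp the following holds. For every random vector $V\in\mathbb F_2^m$ that is independent of $N$ and has min-entropy at least $n(h(\theta)+\gamma)$, the law of $V\oplus NA$ is within $e^{-nF}$ of uniform in total variation.

The law of $V$ may depend on $A$. Mrs. Gerber's lemma [6] says that the noise $N$ raises entropy $nh(\theta)$ on the cube to at least $nh(p*\theta)$. Theorem 1 says that the same gain suffices to fill the syndrome space.

**Theorem 2.** In Model A, suppose that $R:=H(X_1)+H(X_2)-\log2\neq h(p)$.

a) For every $p\in(0,1/2)$, we have $\Gamma\le G(R)$. If $R_{\mathcal A}>G(R)$, then every reliable sequence of affine encoders leaks $\Omega(n)$ to some adversary.

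b) If $p\ge0.482$, then $\Gamma=G(R)$. For $R_{\mathcal A}<G(R)$, uniformly random encoders with rates slightly above $H(X_1),H(X_2)$ whp have exponentially small error probabilities, and exponentially small leakage against all adversaries simultaneously.

**Theorem 3.** In Model B, suppose that $R_3:=H(X_1)+H(X_2)-h(q)<\log2$, and that $H(X_1)$ and $R_3$ differ from $h(p)$. Then
$$
\Gamma\le\min\{G(H(X_1)),\,G_0(R_3)\}.
$$
Equality holds, with exponential decay as in Theorem 2, if both of the following are satisfied:

(i) $p\ge0.482$ or $H(X_1)<h(p)$;

(ii) $\log2-\max\{R_3,h(p)\}<4q(1-q)\,h^{-1}(\log2-H(X_2))$.

For example, when $q=0.1$ and $p\geq0.482$, condition (ii) holds whenever $H(X_2)\le0.98$ bit.

*Relation to earlier work.* The value $G_0$ arose in privacy amplification against a bounded-storage eavesdropper [4], and was carried over to the Shannon cipher system in [1]–[3]. Theorem 1 of [1] asserts that one pair of affine encoders resists all adversaries throughout the corresponding region. Its proof [1, Lemma 8] selects the encoders after fixing $\varphi_{\mathcal A}$, so it covers only an adversary chosen in advance. Theorem 2 a) shows that the assertion itself fails.

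For very noisy channels, the exact correction in Model A is the redundancy $G_0(R)-G(R)=\log2-R$, which is small compared with $G(R)$. In Model B, under (i) and (ii), the individual bound needs the same correction and the sum-rate bound needs none.

For a fixed linear map, the classical guarantee is the small-bias masking lemma [8]. With $t=\log2-R$, it gives security for $R_{\mathcal A}<2h^{-1}(t)\log(1/\rho)$. In our range of $p$, the true threshold $G(R)$ is of order $t/\rho^2$. Work on code smoothing [9] and discrepancy [10] treats prescribed noise laws or families of tests. Theorem 1 has to treat every sufficiently large union of cosets.

*Techniques.* The direct part combines two arguments. The first decomposes an arbitrary invariant law into nearly product components. It uses the convex envelope method of [11] and its link with strong data processing [12]; related decompositions appear in [13]. We show that two components likely to produce the same output have nearly the same mean.

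The second argument removes the remaining correlation. It uses Rudin's counting method for lacunary series [14] and an eigenvalue argument in the spirit of Friedman and Tillich [15]. It shows that the code acts as if its distance were proportional to $nt$, although the true distance is only of order $nt/\log(1/t)$. This is what allows arbitrarily small redundancy.

## V. Proofs of the Results

### A. Basic Inequalities

Let $c(x)=\log2-h((1-x)/2)$ for $|x|\le1$. Then $c''(x)=1/(1-x^2)$ and $x^2/2\le c(x)\le x^2\log2$. It follows that $xc'(x)\le2c(x)/(1-x^2)$, and hence
$$
c(\sigma x)\le(\sigma/\rho)^{2.1}c(\rho x)\qquad\text{for }\rho\le\sigma\le0.2. \tag{1}
$$

Set $\Phi(x)=c(\rho\,c^{-1}(x))$ on $[0,\log2]$, and $\Phi(x)=c(\rho)$ for larger $x$. Mrs. Gerber's lemma [6] states that $\Phi$ is concave and that $\mathsf D(V\oplus N)\le n\Phi(\mathsf D(V)/n)$.

For $h(p)<R<\log 2$, write $t=\log2-R$, $G=G(R)$ and $b=1-2\theta$. Then $c(\rho b)=t$ and $c(b)=t+G$. In particular $G\le1.4\,t/\rho^2$. The tangent to $\Phi$ at $t+G$ gives
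$$
c(\rho x)\le t+\kappa\,[c(x)-t-G],\qquad \kappa=\rho\,\frac{\operatorname{artanh}(\rho b)}{\operatorname{artanh}b}\in(0,\rho^2]. \tag{2}
$$

We also use the following standard facts.

- If $U\leftrightarrow V\leftrightarrow V'$, where the bit $V'$ is obtained from the bit $V$ by a binary symmetric channel of correlation $\sigma$, then $I(U;V')\le\sigma^2I(U;V)$ [12].
- A function $f$ of degree at most $k$ satisfies $\|f\|_4^4\le9^k\|f\|_2^4$ (Bonami's lemma, see [16]).

A function is called *Lipschitz* if flipping one coordinate changes it by at most a constant independent of $n$. The logarithm of the density of $V\oplus N_\sigma$ is Lipschitz with constant $\log\frac{1+\sigma}{1-\sigma}$.

### B. An Attack on Every Affine Encoder

**Proposition 1.** Let $Z$ be uniform and $K=Z\oplus N$. Let $A$ be any $n\times m$ matrix of rank $m$, with $m\log2=nR+o(n)$. Suppose that $0<R_{\mathcal A}<R\le\log 2$, and let $\vartheta\in(0,1/2)$ solve $h(\vartheta)=R-R_{\mathcal A}$. Then some adversary of rate $R_{\mathcal A}$ attains
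$$
H(KA|M)\le nh(p*\vartheta)+o(n).
$$

*Proof.* By continuity, there is $\vartheta'\le1/2$ for which a vector $B$ of independent Bernoulli$(\vartheta')$ entries satisfies
$$
H(BA)=m\log2-nR_{\mathcal A}+2n^{2/3}.
$$
Since $H(BA)\le nh(\vartheta')$, we have $\vartheta'\ge\vartheta-o(1)$. The map $x\mapsto\log\Pr[BA=xA]$ is therefore Lipschitz. By McDiarmid's inequality, all but $o(1)$ of the mass of $BA$ lies on points of probability at most $2^{-m}e^{nR_{\mathcal A}-n^{2/3}}$.

We now use soft covering, as in [17]. Choose $\lfloor e^{nR_{\mathcal A}}\rfloor$ independent uniform centers $u_a\in\mathbb F_2^m$, and let $M'$ be a uniform index. A variance computation for the truncated law of $BA$ shows that the expected distance of $u_{M'}\oplus BA$ from uniform is $o(1)+O(e^{-n^{2/3}/2})$. Fix centers for which this distance is $o(1)$.

The adversary applies to $ZA$ the posterior channel from $u_{M'}\oplus BA$ to $M'$. Then $(M,KA)$ is within $o(1)$ of $(M',u_{M'}\oplus(B\oplus N)A)$ in total variation. Thus
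$$
\begin{aligned}
H(KA|M)&\le H(BA)+I(N;(B\oplus N)A)+o(n)\\
&\overset{(a)}\le nh(\vartheta)+n[h(p*\vartheta')-h(\vartheta')]+o(n)\\
&\overset{(b)}\le nh(p*\vartheta)+o(n).
\end{aligned}
$$
Step (a) is data processing. Step (b) holds because $h(p*x)-h(x)$ decreases on $[0,1/2]$. Fixing the adversary's coins at their best value makes it deterministic. ∎

### C. Random Coding Arguments

The next lemma uses the independent-tuple argument of Zyablov and Pinsker [18].

**Lemma 3.** Let $\mathcal V$ be a uniformly random subspace of a given dimension. For any fixed family of $e^{O(n\log n)}$ sets, whp every set $\mathcal B$ in the family satisfies
$$
|\mathcal V\cap\mathcal B|\le e^{o(n)}\bigl(1+\mathrm{vol}(\mathcal V)|\mathcal B|\bigr).
$$

*Proof.* Set $k=\lceil n^{2/3}\rceil$ and $x=\mathrm{vol}(\mathcal V)|\mathcal B|$. The expected number of linearly independent ordered $k$-tuples in $\mathcal V\cap\mathcal B$ is at most $x^k$. If $|\mathcal V\cap\mathcal B|\ge2^k(1+x)$, there are at least $(2^kx)^k$ such tuples. This has probability at most $2^{-k^2}$, and a union bound finishes the proof. ∎

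**Lemma 4.** Let $\mathcal C$ be a uniformly random subspace of size $e^{nR+O(1)}$, where $0<R<\log 2$, and let $t=\log 2-R$. The following hold whp.

a) The minimum distance of $\mathcal C$ is at least $\delta n$, for a constant $\delta>0$.

b) For all $k$ and $J\subseteq\{1,\dots,n\}$, at most $e^{o(n)}(1+\binom{|J|}ke^{-nt})$ words of $\mathcal C$ have weight $k$ and support in $J$.

c) For every product distribution $P$ on $\mathbb F_2^n$,
$$
\sum_{w\in\mathcal C^\perp}\min\{P(w),e^{-nR}\}\le e^{-nR+o(n)}.
$$

*Proof.* Part a) is the Gilbert–Varshamov bound, and part b) is an instance of Lemma 3.

For part c), round both probabilities in every coordinate up to multiples of $1/n$. This gives one of at most $(n+1)^{2n}$ product functions $P'\ge P$, of total mass at most $e^2$. Apply Lemma 3 to $\mathcal C^\perp$ and the sets $\mathcal B_j=\{P'\ge e^{-j}\}$ for $0\le j\le2n$. Since $|\mathcal B_j|\le e^{j+2}$, the sum is at most
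$$
2^ne^{-2n}+e^{o(n)}\sum_j\min\{e^{1-j},e^{-nR}\}(1+e^{j+2-nR})\le e^{-nR+o(n)}.\qquad∎
$$

The core of the direct part is the following bound.

**Proposition 2.** Suppose that $770\rho^2\le1$ and $h(p)<R<\log2$, and that the codes $\mathcal C$ have the properties in Lemma 4. Fix $\epsilon>0$. Let $\mathcal S,\mathcal T$ be sequences of sets such that $\mathcal S$ is invariant and
$$
\mathrm{vol}(\mathcal T)\le e^{-\epsilon n},\qquad\min_{z\in\mathcal S}\Pr[z\oplus N\in\mathcal T]\to1 .
$$
Then $\mathrm{vol}(\mathcal S)\le e^{-nG+o(n)}$.

Subsections D–F prove this proposition and assume its hypotheses. In them, $Z$ has an invariant density supported on $\mathcal S$, and $Y_\sigma=Z\oplus N_\sigma$. We set
$$
D_0=1.5\,nt/\rho^2,\qquad k_0=70\rho^2nt,\qquad\sigma_0=\sqrt2\,\rho,\qquad Y=Y_{\sigma_0}.
$$

### D. Entropy Production of Invariant Densities

**Lemma 5.** For large $n$, every invariant $g$ with $\|g\|_1\le1$ and $\|g\|_2^2\le e^{D_0}$ satisfies
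$$
\|g^{=k}\|_2\le3^k\qquad\text{for }1\le k\le k_0 .
$$

*Proof.* Let $Q=g^{=k}$. By Lemma 4 a), we may assume $k\ge\delta n$. Set $j=\lceil D_0/k\rceil\le1.6\,nt/(\rho^2k)$ and $\Lambda=nt/k_0\ge11$. Then
$$
\log\binom{jk}k\le k\log\frac{4.4\,nt}{\rho^2k}\le\frac{nt}\Lambda\log(308\Lambda^2)\le nt .
$$
By Lemma 4 b), any $jk$ coordinates support at most $e^{o(n)}$ codewords of weight $k$.

Regard $Q$ as a homogeneous multilinear polynomial in variables $\pm1$. Evaluate it at a point $\zeta$ whose coordinates are independent and uniform on the complex unit circle. Each monomial of $Q^j$ involves at most $jk$ variables, so it arises from at most $e^{j\,o(n)}$ ordered $j$-tuples of codewords. The Cauchy–Schwarz inequality gives
$$
\bigl(\mathbf E|Q(\zeta)|^{2j}\bigr)^{1/2j}\le e^{o(n)}\|Q\|_2 .
$$
Let $x_i=\operatorname{sign}\operatorname{Re}\zeta_i$. Then $\mathbf E[\zeta_i|x]=(2/\pi)x_i$, so $Q(x)=(\pi/2)^k\,\mathbf E[Q(\zeta)|x]$. Consequently
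$$
\|Q\|_2^2=\langle g,Q\rangle\overset{(a)}\le\|g\|_1^{1-1/j}\|g\|_2^{1/j}\|Q\|_{2j}\overset{(b)}\le e^{k/2}(\pi/2)^ke^{o(n)}\|Q\|_2 .
$$
Step (a) is Hölder's inequality. Step (b) uses $j\ge D_0/k$ and Jensen's inequality. Since $\pi\sqrt e/2<3$ and $k\ge\delta n$, the lemma follows. ∎

**Lemma 6.** Let $Z$ have density $g\le e^{D_0}/n$, and let $\rho\le\sigma\le\sigma_0$. Then whp
$$
\log T_\sigma g(Y_\sigma)\ge\epsilon n+2k_0\log(\sigma/\rho)-o(n).
$$

*Proof.* We first prove this bound for the mean $\mathsf D(Y_\sigma)$, uniformly over invariant densities $g\le e^{D_0}$ supported on $\mathcal S$. Since $Y_\rho\in\mathcal T$ whp, we have $\mathsf D(Y_\rho)\ge\epsilon n-o(n)$.

Let $f=\sqrt{T_\sigma g}$. Applying $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ on each edge of the cube gives
$$
\sigma\frac{d}{d\sigma}\mathsf D(Y_\sigma)=\sum_kk\,\langle(f^2)^{=k},\log f^2\rangle\ge4\sum_kk\|f^{=k}\|_2^2 . \tag{3}
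$$

Let $f_0=\sum_{k\le k_0/2}f^{=k}$. We show that $\|f_0\|_2\to0$. The function $f_0^2$ is invariant and has degree at most $k_0$. It satisfies $\|f_0^2\|_1\le1$, and $\|f_0^2\|_2^2\le3^{k_0}\le e^{D_0}$ by Bonami's lemma. Applying Lemma 5 to both $g$ and $f_0^2$, and using $9\sigma<1/2$, we obtain
$$
\|ff_0\|_2^2=\langle T_\sigma g,f_0^2\rangle\le\sum_{k\ge0}(9\sigma)^k\le2 .
$$
The set $\mathcal T'=\{y:\Pr[y\oplus N_{\rho/\sigma}\in\mathcal T]\ge1/2\}$ has volume at most $2e^{-\epsilon n}$ and contains $Y_\sigma$ whp. Splitting an inner product over $\mathcal T'$ and its complement gives
$$
\|f_0\|_2^2=\langle f,f_0\rangle\le\sqrt{2\,\mathrm{vol}(\mathcal T')}+\sqrt{\Pr[Y_\sigma\notin\mathcal T']}=o(1).
$$
The right side of (3) is thus at least $2k_0(1-o(1))$. Integration yields $\mathsf D(Y_\sigma)\ge\lambda$, where $\lambda=\epsilon n+2k_0\log(\sigma/\rho)-o(n)$ does not depend on $g$.

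Now let $g\le e^{D_0}/n$, and consider the invariant function $\ell(z)=\mathbf E\log T_\sigma g(z\oplus N_\sigma)$. Suppose that $\ell(Z)<\lambda-\log n$ with probability at least $1/n$. Conditioning on this event gives an invariant density at most $ng$ whose output has deficiency less than $\lambda$. This contradicts the bound just proved. Hence $\ell(Z)\ge\lambda-\log n$ whp. McDiarmid's inequality, applied conditionally on $Z$, completes the proof. ∎

### E. Decomposition into Nearly Product Components

A *label* is a finite random variable $L$, jointly distributed with $Z$, such that $(L,Z)$ is independent of the noise. Set $s=5\kappa<1$. A label is *optimal* if it minimizes $H(Y|L)-sH(Z|L)$. The minimum is attained, by compactness and Carathéodory's theorem.

A label is *symmetric* if $L=(L_0,W)$ and $Z=Z_0\oplus W$, where $W$ is uniform on $\mathcal C^\perp$ and independent of $(L_0,Z_0)$. Because the law of $Z$ is invariant, translating an optimal label by $W$ produces a symmetric optimal label. Conditioning on an event determined by $L_0$ preserves symmetry. It also preserves optimality, since a better decomposition of a part would improve the whole.

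**Lemma 7.** An optimal label has the following properties.

a) For $\sigma\le\sigma_0$ and every $l$, each Lipschitz function of $Y_\sigma$ has variance $O(n)$ given $L=l$.

b) $\mathsf{TC}(Y|L)\le s\sigma_0^2\,\mathsf{TC}(Z|L)$.

c) If $V$ is a label with $V\leftrightarrow L\leftrightarrow Z$, then $sI(L;Z|V)\le I(L;Y|V)$.

*Proof.* Part c) follows by comparing $L$ with $V$. For the other parts, condition on $L=l$. No refinement of this component lowers the objective. Hence every label $U$ for it satisfies
$$
I(U;Y_\sigma)\le I(U;Y)\le sI(U;Z). \tag{4}
$$

For a centered function $\phi$, take $\Pr[U=\pm1|Z]=(1\pm\eta\phi(Z))/2$ and let $\eta\to0$. This gives $\operatorname{Var}\mathbf E[\phi|Y_\sigma]\le s\operatorname{Var}\phi$. The adjoint operator has the same norm, so $\operatorname{Var}\mathbf E[\psi|Z]\le s\operatorname{Var}\psi$ for every function $\psi$ of $Y_\sigma$. Therefore
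$$
(1-s)\operatorname{Var}\psi\le\mathbf E\operatorname{Var}(\psi|Z).
$$
The right side is $O(n)$ for Lipschitz $\psi$, which proves a).

For b), draw $U$ afresh from the law of $Z_i$ given $Z^{i-1}$. Then
$$
I(Y_i;Y^{i-1})\le\sigma_0^2I(Z_i;Y^{i-1})=\sigma_0^2I(U;Y^{i-1})\overset{(a)}\le s\sigma_0^2I(Z_i;Z^{i-1}),
$$
where subscripts denote coordinates. Step (a) uses (4) and $I(U;Z)=I(Z_i;Z^{i-1})$. Summing over $i$ proves b). ∎

Let $\beta_l\in[-1,1]^n$ have coordinates $\mathbf E[(-1)^{Z_i}|L=l]$, and write $|\cdot|$ for the Euclidean norm of such vectors.

**Lemma 8.** Let $L$ be symmetric and optimal, let $Z$ have density $g$, and let $\rho\le\sigma\le\sigma_0$. Suppose that for all $l$,
$$
\mathsf{TC}(Y_\sigma|L=l)\le\tau+O(1),\qquad\mathsf D_1(Y_\sigma|L=l)\le nt+d+O(1).
$$
Suppose also that $\log T_\sigma g(Y_\sigma)\ge2\tau+\epsilon n/2$ whp. Draw $L'$ from the posterior law of $L$ given $Y_\sigma$, conditionally independently of $L$. Then whp
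$$
\sigma^2|\beta_L-\beta_{L'}|^2\le8d .
$$
In particular, $d\ge0$ for large $n$.

*Proof.* Let $P_l$ be the law of $Y_\sigma$ given $L=l$, and let $\pi_l$ be the product of its marginals. Call $(l,y)$ *typical* if
$$
P_l(y)\le e^{\tau+n^{2/3}}\pi_l(y),\qquad\pi_l(y)\le e^{-nR+d+n^{2/3}},\qquad T_\sigma g(y)\ge e^{2\tau+\epsilon n/2}.
$$
The functions $\log(P_l/\pi_l)$ and $\log\pi_l$ are Lipschitz. Their means under $P_l$ are at most $\tau+O(1)$ and $-nR+d+O(1)$, respectively. By Lemma 7 a), both $(L,Y_\sigma)$ and $(L',Y_\sigma)$ are typical whp.

Call $l,l'$ *far* if $\sigma^2|\beta_l-\beta_{l'}|^2>8d$. For such a pair,
$$
\sum_y\sqrt{\pi_l(y)\pi_{l'}(y)}\le\prod_i\Bigl(1-\tfrac{\sigma^2}4(\beta_{l,i}-\beta_{l',i})^2\Bigr)^{1/2}\le e^{-d}.
$$
The sum of $\pi_l(y)\pi_{l'}(y)$ over those $y$ typical with both labels is therefore at most $e^{-nR+n^{2/3}}$.

The triple $(L,L',Y_\sigma)$ has probabilities
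$$
\frac{p_L(l)\,p_L(l')\,P_l(y)\,P_{l'}(y)}{2^{-n}\,T_\sigma g(y)} .
$$
Hence the probability that $L,L'$ are far and both pairs are typical is at most
$$
2^ne^{-\epsilon n/2+o(n)}\sum_{l,l'}p_L(l)p_L(l')\min\Bigl\{\sum_y\pi_l(y)\pi_{l'}(y),\,e^{-nR}\Bigr\}. \tag{5}
$$
Write $l'=(l_0',w)$. The inner sum equals $\sum_y\pi_l(y)\pi_{(l_0',0)}(y\oplus w)$, which is a product distribution as a function of $w\in\mathbb F_2^n$. By Lemma 4 c), the average of the minimum over $w\in\mathcal C^\perp$ is at most $e^{-nt-nR+o(n)}=2^{-n}e^{o(n)}$. Thus (5) tends to zero. ∎

### F. Proof of Proposition 2

Suppose that $\mathrm{vol}(\mathcal S)\ge e^{-n(G-2\gamma)}$ for some $\gamma>0$ and infinitely many $n$. Start with $Z$ uniform on $\mathcal S$ and a symmetric optimal label $L$.

The integer parts of $\mathsf{TC}(Y|L=l)$ and $\mathsf D_1(Y_\rho|L=l)$ depend only on $l_0$, and the pair takes at most $(n+1)^2$ values. Condition on its most probable value, keeping the same notation. For large $n$ the resulting density satisfies
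$$
g\le e^{n(G-\gamma)}\le e^{D_0}/n .
$$
Set
$$
u=\mathsf D_1(Y_\rho|L),\qquad\tau=\mathsf{TC}(Y|L),\qquad v=\kappa\,\mathsf{TC}(Z|L).
$$
For each $l$, the first two quantities differ from their values given $L=l$ by at most one. Lemma 7 b) gives
$$
\tau\le10\rho^2v . \tag{6}
$$
Apply (2) to each coordinate of $\beta_L$, and use $\mathsf D_1(Z|L)=\mathsf D(Z)+I(L;Z)-\mathsf{TC}(Z|L)$. This yields
$$
u+v\le nt+\kappa\,[I(L;Z)-nt]-\kappa\gamma n . \tag{7}
$$
We will show that $I(L;Z)$ is too small for (7) to hold.

*A preliminary bound.* Lemma 7 c) with constant $V$, together with (1), gives
$$
5\kappa I(L;Z)\le I(L;Y)\le\mathsf D(Y|L)\le2.1u+\tau .
$$
By (6) and (7), $u+v\le nt+0.42u+2\rho^2v$. Hence $u+v\le2nt$.

*Choice of an intermediate noise level.* Set $x=\tau/k_0$ and $\sigma=\rho e^x$. By (6), $x\le v/(7nt)\le2/7$. Thus $\sigma\le\sigma_0$ and $e^{2.1x}\le1+3x$. Define
$$
d=u-nt+\tfrac67v .
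$$
By (1), for every $l$,
$$
\mathsf D_1(Y_\sigma|L=l)\le(1+3x)(u+1)\le nt+d+O(1).
$$
Data processing gives $\mathsf{TC}(Y_\sigma|L=l)\le\tau+1$. Lemma 6 gives $\log T_\sigma g(Y_\sigma)\ge2\tau+\epsilon n-o(n)$ whp. Lemma 8 therefore applies, and
$$
d\ge0,\qquad\rho^2\,\mathbf E|\beta_L-\beta_{L'}|^2\le8d+o(n). \tag{8}
$$

*A competing label.* Draw $V$ from the law of $Y_\sigma$ given $L$, conditionally independently of $(Z,Y)$. Let $\bar\beta=\mathbf E[\beta_L|V]$. Then
$$
I(L;Y|V)\overset{(a)}\le\tau+\frac{\sigma_0^2}{2(1-\sigma_0^2)}\,\mathbf E|\beta_L-\bar\beta|^2\overset{(b)}\le\tau+4.1d+o(n).
$$
Step (a) bounds the information by the divergence of the law of $Y$ given $L$ from the product law with mean vector $\sigma_0\bar\beta$. It uses $c''\le1/(1-\sigma_0^2)$ on $[-\sigma_0,\sigma_0]$. Step (b) uses (8) and $\mathbf E|\beta_L-\bar\beta|^2=\frac12\mathbf E|\beta_L-\beta_{L'}|^2$.

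We also have $I(L;V)\le\mathsf D(Y_\sigma|L)\le nt+d+\tau+O(1)$. By Lemma 7 c),
$$
\begin{aligned}
\kappa\,[I(L;Z)-nt]&\le\kappa\,[I(L;V)-nt]+\tfrac15I(L;Y|V)\\
&\le0.9d+\tau+o(n).
\end{aligned}
$$
Substitution in (7) gives
$$
d+v/7\le0.9d+\tau-\kappa\gamma n+o(n).
$$
Since $\tau\le v/7$ by (6), it follows that $d<0$ for large $n$. This contradicts (8). ∎

### G. Exponential Secrecy

We use the blowing-up lemma [19] in the following form.

**Lemma 9.** Let $0<\omega<1/2$. For a set $\mathcal T_0$, let $\mathcal T$ be its Hamming neighborhood of radius $\omega n$, and let
$$
\mathcal S=\{z:\Pr[z\oplus N\in\mathcal T_0]\ge e^{-\omega^2n/2}\}.
$$
Then $\mathrm{vol}(\mathcal T)\le e^{nh(\omega)}\mathrm{vol}(\mathcal T_0)$, and $\Pr[z\oplus N\in\mathcal T]\ge1-e^{-\omega^2n/2}$ for $z\in\mathcal S$. If $Z$ has density $g$, then
$$
\Pr[Z\oplus N\in\mathcal T_0]\le\|g\|_\infty\mathrm{vol}(\mathcal S)+e^{-\omega^2n/2}.
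$$

*Proof.* For $z\in\mathcal S$, McDiarmid's lower tail bound shows that the mean distance from $z\oplus N$ to $\mathcal T_0$ is at most $\omega n/2$. The upper tail bound gives the second claim. The other two claims are immediate. ∎

**Proposition 3.** Let $\mathcal C$ be as in Lemma 4. Suppose that either $R<h(p)$, or $R>h(p)$ and $p\ge0.482$. If $R_{\mathcal A}<G(R)$, there is $F>0$ such that whp every invariant density $g\le e^{nR_{\mathcal A}}$ satisfies $\|T_\rho g-1\|_1\le e^{-nF}$.

*Proof.* If $R<h(p)$, universal hashing makes $NA$ itself exponentially close to uniform whp [20]. This proves the first case.

In the second case $770\rho^2<1$. Choose $\rho'>\rho$ so close to $\rho$ that $770\rho'^2\le1$ and the corresponding threshold $G'$ exceeds $R_{\mathcal A}$. Set $\epsilon=\frac12\delta\log(\rho'/\rho)$ and $g'=T_{\rho'}g$.

The set $\mathcal T_0=\{g'>e^{2\epsilon n}\}$ is invariant and has volume at most $e^{-2\epsilon n}$. Apply Lemma 9 with noise $N_{\rho'}$ and $h(\omega)\le\epsilon$. Proposition 2 gives $\mathrm{vol}(\mathcal S)\le e^{-nG'+o(n)}$. This bound is uniform in $g$, because we may take the worst $g$ for each $n$. Hence $\|g'1_{\mathcal T_0}\|_1$ is exponentially small.

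The remaining part of $g'$ is invariant and has $L^2$ norm at most $e^{\epsilon n}$. By Lemma 4 a),
$$
\|T_\rho g-1\|_1\le(\rho/\rho')^{\delta n}e^{\epsilon n}+2\|g'1_{\mathcal T_0}\|_1=e^{-\epsilon n}+2\|g'1_{\mathcal T_0}\|_1.\qquad∎
$$

For Model B we need one more statement. It holds for every $p$ and is proved in the Appendix.

**Proposition 4.** In Model B, let $A_1,A_2$ be uniformly random matrices with rates $R_1,R_2\in(0,\log2)$. Set $t_3=\log2+h(q)-R_1-R_2$ and $\delta_2=h^{-1}(\log2-R_2)$. Suppose that
$$
\Phi(R_{\mathcal A})<\min\{t_3,\,4q(1-q)\delta_2\}.
$$
Then whp the following holds for every density of $Z$ bounded by $e^{nR_{\mathcal A}}$, with $K_1=Z\oplus N$. The law of $\widetilde K$ is exponentially close to the product of the law of $K_1A_1$ and the uniform law on $\mathbb F_2^{m_2}$.

### H. Proofs of the Theorems

*Proof of Theorem 1.* With $R=h(p*\theta)$, the density of $V$ lifts to an invariant density at most $e^{n(G(R)-\gamma)+O(1)}$. Apply Proposition 3. ∎

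*Proof of the converse parts.* By Fano's inequality, reliability forces $m_i\log2\ge nH(X_i)-o(n)$.

In Model A, we may assume $R>h(p)$. The space $\mathcal C_1\cap\mathcal C_2$ contains a subcode of size $e^{nR+o(n)}$. Take $G(R)<R_{\mathcal A}<R$; larger rates only strengthen the adversary. Proposition 1 applies to this subcode with $h(p*\vartheta)<R$. Lemmas 1 and 2 give $\Delta=\Omega(n)$.

In Model B, the same attack on $\mathcal C_1$ gives $\Gamma\le G(H(X_1))$. Moreover $H(\widetilde K|M)\le H(K_1|M)+nh(q)$, so
$$
\Xi\ge nR_3-H(K_1|M)-o(n).
$$
If $R_{\mathcal A}>G_0(R_3)$, Proposition 1 with the identity matrix makes the right side $\Omega(n)$. Lemma 1 completes the proof. ∎

*Proof of the direct parts.* Let $R_{\mathcal A}$ be below the stated threshold. By continuity, we can choose $\eta>0$ and rates $R_i$ slightly above $H(X_i)$ so that all the strict inequalities persist with $R_{\mathcal A}+\eta$ in place of $R_{\mathcal A}$.

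Draw $A_1,A_2$ independently and uniformly. Whp they have full rank and give exponentially small decoding errors [21]. The values $a$ with $\Pr[M=a]<e^{-n(R_{\mathcal A}+\eta)}$ have total probability at most $e^{-\eta n}$. Given any other value, $Z$ has density at most $e^{n(R_{\mathcal A}+\eta)}$.

In Model A, arrange that $R_1+R_2\ne\log2$. Whp $\mathcal C_1\cap\mathcal C_2$ has dimension $\max\{0,m_1+m_2-n\}$, and given its dimension it is uniformly distributed. If it is trivial, then $\Xi=0$. Otherwise Proposition 3 makes $KA$ exponentially close to uniform given $M=a$.

In Model B, apply Proposition 3 to $\mathcal C_1$, using (i). We have $\Phi(R_{\mathcal A}+\eta)<t_3$ by the definition of $G_0$, and $\Phi\le\log2-h(p)$ everywhere. Condition (ii) then gives the hypothesis of Proposition 4. Thus $\widetilde K$ is exponentially close to uniform given $M=a$.

Finally, a density $g$ on $\mathbb F_2^m$ satisfies $\langle g,\log g\rangle\le(m+1)\|g-1\|_1$. In both models $\Xi$ is therefore exponentially small, uniformly over adversaries. By Lemma 1, so is $\Delta$. ∎

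## Appendix: Proof of Proposition 4

Choose $x$ with $\Phi(R_{\mathcal A})<x<\min\{t_3,4q(1-q)\delta_2\}$. Let $g$ be the density of $K_1$, and let $\mathcal T_0=\{g>e^{nx}\}$.

*Truncation.* Choose $\omega,\eta>0$ with $x-h(\omega)>\Phi(R_{\mathcal A}+\eta)$, and form the set $\mathcal S$ of Lemma 9. If $\mathcal S$ is nonempty and $Z'$ is uniform on it, then $\mathsf D(Z'\oplus N)\ge n(x-h(\omega))-o(n)$. Mrs. Gerber's lemma forces $\mathrm{vol}(\mathcal S)\le e^{-n(R_{\mathcal A}+\eta)}$ for large $n$. By Lemma 9, the function $g_0=g1_{\mathcal T_0^c}$ is exponentially close to $g$ in $L^1$. It satisfies $\|g_0\|_2^2\le e^{nx}$.

*Fourier coefficients of the key difference.* Condition on $E$ having weight $rn$. Outside an event of exponentially small probability, $r$ lies in any prescribed neighborhood of $q$. For $\xi$ of weight $k$, let $\mathsf K(\xi)$ be the conditional mean of $(-1)^{\xi\cdot E}$. This depends only on $k$.

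A vector of independent Bernoulli$(r)$ entries has weight $rn$ with probability at least $1/(n+1)$. Fourier inversion in the weight therefore gives
$$
\begin{aligned}
\mathsf K(\xi)^2&\le(n+1)^2\max_\phi\,|1-r+re^{i\phi}|^{2(n-k)}\,|1-r-re^{i\phi}|^{2k}\\
&\le(n+1)^2\exp\bigl(-4r(1-r)\min\{k,n-k\}\bigr).
\end{aligned} \tag{9}
$$
By Parseval's identity,
$$
\sum_\xi\mathsf K(\xi)^2=2^n\Big/\binom n{rn}. \tag{10}
$$

*Counting in cosets.* By the Gilbert–Varshamov argument, whp every nonzero word of $\mathcal C_2$ has $\min\{k,n-k\}\ge(\delta_2-o(1))n$. Whp also, every coset of $\mathcal C_1\cap\mathcal C_2$ has at most
$$
e^{o(n)}\Bigl(1+4^{-n}e^{n(R_1+R_2)}\tbinom nk\Bigr)
$$
words of weight $k$. When $R_1+R_2>\log2$, this is Lemma 3 for translated spheres. Otherwise the intersection itself has size $e^{o(n)}$ whp.

For each $\xi$, the set $\mathcal C_2\cap(\xi\oplus\mathcal C_1)$ is empty or is such a coset. By (9) and (10), there is $x'>x$ such that, for all $r$ close enough to $q$ and all $\xi$,
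$$
\sum_{\substack{\xi_2\in\mathcal C_2\cap(\xi\oplus\mathcal C_1)\\ \xi_2\neq0}}\mathsf K(\xi_2)^2\le e^{-nx'}.
$$

*Conclusion.* The part of the density of $\widetilde K$ arising from $g_0$ has Fourier coefficients $\widehat g_0(\xi_1\oplus\xi_2)\,\mathsf K(\xi_2)$, indexed by $(\xi_1,\xi_2)\in\mathcal C_1\times\mathcal C_2$. The terms with $\xi_2\ne0$ have squared $L^2$ norm at most
$$
e^{-nx'}\|g_0\|_2^2\le e^{-n(x'-x)} .
$$
Deleting these terms amounts to replacing $K_2A_2$ by an independent uniform vector. Restoring $g-g_0$ and the atypical weights of $E$ adds only an exponentially small error. ∎
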